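# Does Every Classifier Have a Tractable Counterpart? Separating Approximate Inference from Approximate Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Logistic regression can handle missing features because it has a generative counterpart, naive Bayes, in which marginals are exact and cheap. We ask whether other classifiers have such counterparts when the model may have any form and need only approximate the classifier. Under cryptographic assumptions, we show that in general they do not.

We give a polynomial-time classifier over independent binary features for which sampling estimates every marginal to small relative error. Yet any model within total variation distance 1/5 needs circuits of size $2^{n^{\Omega(1)}}$ for its own marginals, unless it overestimates some probability by a factor $2^{n^{\Omega(1)}}$. Hence approximate inference cannot be replaced by exact inference in an approximate model, whatever the architecture. For categorical features the bound is $2^n$, and it holds for every nondegenerate feature distribution. For models that support virtual evidence, one-way functions suffice for a superpolynomial bound. We also show that counterparts always exist when the features come from a constant number of sensors.

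## 1 Introduction

When some inputs of a classifier are missing, a principled response is to average its output over their possible values. This expected prediction is hard to compute, and there are two standard ways around the difficulty. One keeps the model and approximates the answer, typically by sampling. The other replaces the model by a nearby one in which answers are exact. The second route motivates much of the work on tractable probabilistic models, because its answers are deterministic and consistent with one another.

Khosravi et al. [2019a] took the second route with *conformant learning*. Given a logistic regression, they learn a naive Bayes distribution that has the same class probabilities and fits the features as well as possible. Expected predictions then become marginal queries. They asked for other generative-discriminative pairs on which this can be done. The general form of their question is whether every efficient classifier has a tractable counterpart, perhaps in a model class that nobody has yet designed.

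Known hardness results do not settle this. Counting reductions put their hardness in low-order digits, which an approximate model may rewrite. Lower bounds for probabilistic circuits concern particular architectures. The architecture-independent results of Leland and Choi [2025] and Li et al. [2026] use targets for which approximate inference is itself NP-hard, so they say nothing about the difference between the two routes.

This paper separates the two routes. Our targets are normalized, easy to evaluate, and easy to sample under any evidence. We show that a nearby model with exact marginals would break a pseudorandom generator. The classifier has no secret key, and the model may be trained on it for unlimited time. The conclusion is that a small model does not exist. To our knowledge, this is the first such bound, valid for all architectures, for a target with efficient approximate inference.

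We then let the model choose its own feature distribution, and extend the bound to expected predictions alone. Next, we construct counterparts for restricted patterns of missingness. We close with a case study on logistic regression with interaction terms.

## 2 The Counterpart Problem

We write $x$ for an assignment to the features, $y$ for a partial assignment, and $c,\bar c$ for the two classes. A classifier $F$ maps $x$ to $[0,1]$. Together with a feature distribution $P$, it defines the joint distribution
$$P_F(x,c)=P(x)F(x),\qquad P_F(x,\bar c)=P(x)(1-F(x)).$$
The *expected prediction* is $E_{F,P}(y)=P_F(c\mid y)$. A joint distribution $Q$ *conforms* with $F$ if $Q(c\mid x)=F(x)$ for all $x$. Total variation distance is written $\mathrm{TV}$, and logarithms are binary unless written $\ln$.

**Definition 1.** The *marginal complexity* of a joint distribution $Q$ is the size of the smallest Boolean circuit that, given $y$, outputs $Q(y,c)$ and $Q(y,\bar c)$. We allow additive error $2^{-\nu}$, where $\nu$ is the number of binary features.

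Any model with polynomially many parameter bits and a polynomial-time exact marginalization algorithm has polynomial marginal complexity. We ask whether such a model can approximate $P_F$. Allowing approximation changes the problem considerably.

**Example 1.** For a formula $\varphi$, let $F(x)=1/2+2^{-n}\varphi(x)$ and let $P$ be uniform. Computing $E_{F,P}$ exactly is #P-hard. However, the constant classifier $1/2$ is an excellent approximation.

**Example 2.** Let $F$ be a logistic regression with polynomially bounded weights, and let $P$ be fully factorized. Rounding the weights to multiples of $\varepsilon/(n+1)$ changes each joint probability by a factor of at most $e^{\varepsilon}$. The rounded score takes $\mathrm{poly}(n,1/\varepsilon)$ values, so dynamic programming computes all marginals.

Our main examples are easy for the first route, by the following standard fact (compare Dagum and Luby [1997]).

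**Proposition 1.** *Let $P$ be fully factorized over $n$ binary features, with parameters of polynomial length. Let $F$ have polynomial-size circuits and values in $[1/4,3/4]$. Then a circuit of size $\mathrm{poly}(n,1/\varepsilon)$ gives every marginal of $P_F$ within a factor $1\pm\varepsilon$.*

*Proof.* The value $P(y)$ is an explicit product. To estimate $E_{F,P}(y)$, draw $O(n/\varepsilon^2)$ samples from $P$, overwrite them with $y$, and average $F$. By Hoeffding's inequality and a union bound, one fixed sample has error at most $\varepsilon/4$ for all $3^n$ choices of $y$. ∎

These estimates need not be the marginals of any one distribution. We now show that this cannot be repaired efficiently.

## 3 Classifiers Without Counterparts

Some assumption is necessary, since all our targets are tractable if #P has small circuits. We mainly use the following.

**Assumption 1.** There are $\lambda\in(0,1]$ and a polynomial-time generator $g:\{0,1\}^k\to\{0,1\}^{k+1}$ such that, for all large $k$, no circuit of size $2^{\lambda k}$ distinguishes its output on a uniform seed from a uniform string with advantage above $2^{-\lambda k}$.

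This follows from exponentially hard one-way permutations [Goldreich and Levin, 1989]. The usual iteration extends the output to any polynomial length, at the cost of halving $\lambda$. Proofs of the theorems appear in Appendix A.

### 3.1 Fitting a Given Feature Distribution

**Theorem 1.** *Under Assumption 1, there is $\delta>0$ such that the following holds for infinitely many $n$. There are a fully factorized, full-support distribution $P$ on $n$ binary features and a polynomial-time classifier $F$ with values in $\{1/4,3/4\}$ such that every joint distribution $Q$ with*
$$\mathrm{TV}(Q,P_F)\le 1/5\qquad\text{and}\qquad Q(x)\le 2^{n^\delta}P(x)\ \text{ for all }x$$
*has marginal complexity greater than $2^{n^\delta}$.*

Ignoring the classifier and tossing a fair coin for the class already achieves distance $1/4$. The second condition only forbids enormous overestimates. In particular, both conditions hold if $Q$ meets the guarantee of Proposition 1 with $\varepsilon=1/5$.

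The theorem also applies to masked and any-order autoregressive models. A *masked predictor* is a circuit that takes a partial assignment to the features and class, and outputs a rational distribution for each unassigned variable. Call it *accurate* if all its probabilities are within a factor $1\pm\frac{1}{10(n+1)}$ of the true conditionals. Call it *coherent* if they are the conditionals of a single joint distribution.

**Corollary 1.** *Under Assumption 1, the distribution $P_F$ of Theorem 1 has accurate masked predictors of polynomial size. Every accurate and coherent one has size $2^{n^{\Omega(1)}}$.*

*Proof.* The first claim follows from Proposition 1. For the second, the chain rule computes each marginal of the predictor's joint distribution $Q$ with at most $n+1$ calls. It also gives $Q\le e^{1/10}P_F$ pointwise, so Theorem 1 applies. ∎

### 3.2 Choosing the Feature Distribution Freely

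Conformant learning avoids hardness by choosing a feature distribution that suits the classifier. We next show that this freedom does not help in general.

Consider $n$ categorical features with $m$ values each, in one-hot encoding. Models are distributions over valid encodings. Setting some indicators to zero restricts each feature $X_i$ to a set $V_i$. Marginal queries are therefore exactly the probabilities of *boxes* $V_1\times\dots\times V_n$.

**Definition 2.** A feature distribution $Q$ is *$\eta$-nondegenerate* if
$$m^{-1/\eta}\le Q(x_i\mid x_1,\dots,x_{i-1})\le m^{-\eta}\quad\text{for all }x,i.$$
A joint distribution $Q$ *agrees with $F$ at margin $\gamma$* if, for every $x$, the number $Q(c\mid x)-1/2$ has the sign of $F(x)-1/2$ and magnitude at least $\gamma$.

For small $\eta$, nondegeneracy is a weak requirement. It holds for any naive Bayes, hidden Markov or autoregressive model whose local feature probabilities lie in the stated range.

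**Theorem 2.** *Under Assumption 1, for every $\eta\in(0,1)$ there is a constant $m$ such that the following holds for infinitely many $n$. There is a polynomial-time classifier $F$ on $n$ features with $m$ values each, with outputs in $\{1/4,3/4\}$, such that $Q$ has marginal complexity greater than $2^n$ in each of these cases:*

*(a) its feature distribution is $\eta$-nondegenerate, and it agrees with $F$ at margin $2^{-n}$;*

*(b) $Q(x)\le m^{-\eta n}$ for all $x$, and $\mathrm{TV}(Q,U_F)\le 1/4-2^{-n}$, where $U$ is uniform.*

In case (a), the model need not fit any data. It only has to reproduce the classifier's decisions. In case (b), it only has to improve very slightly on a coin toss while keeping an $\eta$ fraction of the true min-entropy.

One might hope to compute expected predictions without ever computing marginals. One extra feature rules this out.

**Theorem 3.** *In the setting of Theorem 2, there is a polynomial-time classifier $F^+(a,x)$, with one additional categorical feature $A$ taking $nm+1$ values, that has the following property. Let $F'$ be any classifier within $1/10$ of $F^+$ pointwise. Let $P$ be any full-support distribution for which $P(X\mid A=0)$ is $\eta$-nondegenerate. Then every circuit that outputs $E_{F',P}(y)$ exactly, as a fraction, has size $2^{\Omega(n)}$.*

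### 3.3 Models That Support Virtual Evidence

Return to binary features. A *virtual evidence* query gives integer weights $0\le w_i(0),w_i(1)\le 2n$. It asks for $\sum_x Q(x,c)\prod_i w_i(x_i)$, and likewise for $\bar c$. We again allow additive error $2^{-n}$.

The standard tractable models answer these queries efficiently. They include probabilistic circuits, probabilistic generating circuits and determinantal point processes [Broadrick et al., 2025]. For all such models, the basic assumption of cryptography is enough.

**Theorem 4.** *Suppose there are one-way functions secure against polynomial-size circuits, and fix $\eta\in(0,1)$. There is a polynomial-time classifier $F:\{0,1\}^n\to\{1/4,3/4\}$ with the following property. For every inverse polynomial $\gamma$, virtual evidence queries on $Q$ require circuits of superpolynomial size in each of these cases:*

*(a) every $Q(x_i\mid x_1,\dots,x_{i-1})$ is at least $n^{\eta-1}$, and $Q$ agrees with $F$ at margin $\gamma$;*

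*(b) $Q(x)\le2^{-n^\eta}$ for all $x$, and $\mathrm{TV}(Q,U_F)\le1/4-\gamma$.*

### 3.4 Why Exactness Is Costly

All the classifiers follow one design. Split the features as $x=(s,t)$, where $s$ specifies a seed of $k$ bits. Let
$$F(s,t)=\tfrac12+\tfrac14\chi_{g(s)}(t),$$
where the $\chi_b$ are parity functions indexed by strings $b$ much longer than $k$. Given $b$, we use the model to correlate the class with $\chi_b(t)$, summing over a random set of seeds.

If $b=g(s)$, that seed contributes a signal of size $2^{-O(k)}$. The model's total error is far larger. However, its errors on different queries are all sums of *one* function, and this has two consequences. First, by Parseval's identity, the error is much smaller than the signal at almost every $b$. Second, by additivity, errors at other seeds cannot cancel the signal for every set of seeds. The model therefore distinguishes outputs of $g$ from random strings. The errors in Proposition 1 are subject to neither constraint.

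## 4 Counterparts for Few Sensors

The lower bounds use many different patterns of missingness. Suppose instead that the features are divided among $h$ sensors. Sensor $i$ transmits $n_i$ bits in order and may fail at any point, so an observation consists of one prefix per sensor. Let $L=\prod_i(2n_i+1)$.

**Theorem 5.** *Let $P$ be fully factorized, let $F$ be any classifier, and let $\varepsilon\in(0,1)$. There is a classifier $F'$ within $\varepsilon$ of $F$ pointwise such that, for every such observation $y$, the value $E_{F',P}(y)$ can be computed exactly from $O(L^3n/\varepsilon^2)$ evaluations of $F$. With high probability, $F'$ can be constructed from $O(L^2n/\varepsilon^2)$ samples of $P$.*

For constant $h$, every efficient classifier thus has a counterpart $P_{F'}$ that is exact on these queries. Theorem 1, with $h=n$, shows that the dependence on $h$ cannot be made polynomial.

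## 5 Case Study: Logistic Regression with Interactions

The obstruction appears just beyond Example 2. In Theorem 2 the classifier is $1/2+(-1)^{\langle g(s),t\rangle}/4$. Suppose that $\langle g(s),t\rangle\equiv Z(x)\pmod 2$, where $Z$ is a sum of $D=\mathrm{poly}(n)$ terms with values in $\{0,1\}$, each depending on at most $q$ features. Add a zero term if needed to make $D$ odd. For $1\le j\le D$, let
$$F_j(x)=\mathrm{sigmoid}\big(2\ln(8D)\,(Z(x)-j+\tfrac12)\big).$$
These are logistic regressions with interactions of order $q$, differing only in their bias.

**Theorem 6.** *Suppose the generator in Theorem 2 has this form. Then for some $j$, every $Q$ with $\max_xQ(x)\le m^{-\eta n}$ and $\mathrm{TV}(Q,U_{F_j})\le1/(8D)$ has marginal complexity greater than $2^n$.*

Two well-studied candidate generators have this form. Their security is a stronger assumption than Assumption 1.

**Local generators.** Suppose there is an exponentially secure generator with linear stretch in which each output bit depends on constantly many seed bits [Goldreich, 2000; Applebaum, 2017]. Composing it a constant number of times gives any constant stretch. Taking $Z=\sum_i g(s)_it_i$ then gives $q=O(1)$ and $D=O(n)$. The score of $F_j$ is a sum of $O(n)$ constant-depth decision trees. It is also a ReLU network with one hidden layer of width $O(n)$.

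**Syndrome decoding.** Let $g(s)=H_1(s_1)\oplus\dots\oplus H_d(s_d)$, where $s_i$ is the $i$-th seed feature and $H_i$ is a fixed table. This is the regular form of the generator of Fischer and Stern [1996]. Here $Z$ has one term for each pair of a feature in $s$ and a feature in $t$, so $q=2$. If suitable tables make this generator secure with the parameters of Appendix A.3, then pairwise interactions already defeat conformant learning.

## 6 Related Work

Expected predictions and conformant learning were introduced by Khosravi et al. [2019a]. Later work found circuit pairs with tractable expectations [Khosravi et al., 2019b], and showed #P-hardness for logistic regression over independent features [Van den Broeck et al., 2021]. These hardness results keep the classifier fixed.

The closest results are those of Leland and Choi [2025], extended to continuous densities by Li et al. [2026]. They show that approximating an unnormalized target by any model with tractable marginals is NP-hard. Their reductions read satisfiability from a constant-accuracy estimate of one marginal. By Proposition 1, such estimates are easy for our targets.

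Martens and Medabalimi [2014] and de Colnet and Mengel [2020] prove unconditional lower bounds for particular circuit classes. Such bounds leave room for other models: spanning trees are hard for monotone circuits, but have exact marginals through determinants. Broadrick et al. [2025] study marginals and virtual evidence independently of architecture, for exact representations. We adopt their viewpoint.

Corollary 1 bears on attempts to make neural marginals self-consistent [Liu et al., 2024], and on the incompatibility observed in masked language models [Sana et al., 2026]. It shows that for some targets, no small accurate model is free of this incompatibility.

Our proofs use several familiar ideas. The function $\langle g(s),t\rangle$ is a Hadamard encoding, as in Goldreich and Levin [1989] and the Maiorana–McFarland construction. The sparse parities in Theorem 1 are those of pattern matrices [Sherstov, 2011]. The anti-concentration steps are quantitative forms of the Schwartz–Zippel argument. Theorem 5 uses a tensor product of martingale expansions. Consistent interval sums of random functions were constructed by Goldreich et al. [2010].

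## 7 Conclusion & Future Work

Under cryptographic assumptions, the pairing of logistic regression with naive Bayes does not extend to efficient classifiers in general, whatever tractable models are developed. Making all answers come from one distribution can cost exponentially more than making them accurate.

Two questions remain open. Each of our lower bounds limits the mass that a model may put on a single feature vector, and we do not know whether closeness in total variation alone is enough. We also do not know whether one-way functions suffice for ordinary marginals.

## A Proofs

### A.1 Common Notation

Throughout, size parameters are sufficiently large. For a joint distribution $Q$, let $G_Q(x)=Q(x,c)-Q(x,\bar c)$. Then $|G_Q(x)|\le Q(x)$, and so
$$\sum_xG_Q(x)^2\le\max_xQ(x).\tag{1}$$

In each construction $x=(s,t)$ and $F=1/2+f/4$, where $f(s,t)=\chi_{b(s)}(t)\in\{\pm1\}$. Since $G_{P_F}=Pf/2$, we have
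$$\|G_Q-Pf/2\|_1\le2\,\mathrm{TV}(Q,P_F).\tag{2}$$
For any real function $G$, put $v_b(s)=\sum_tG(s,t)\chi_b(t)$.

**Lemma 1.** *If $\|G-Pf/2\|_1\le1/2-2\gamma$ with $\gamma>0$, then $v_{b(s)}(s)\ge\gamma P(s)$ on a set of $s$ of $P$-probability at least $2\gamma$.*

*Proof.* The triangle inequality gives $\sum_s|v_{b(s)}(s)-P(s)/2|\le1/2-2\gamma$. If the set has probability $\alpha$, its complement contributes at least $(1-\alpha)(1/2-\gamma)$ to this sum. Hence $\alpha(1/2-\gamma)\ge\gamma$. ∎

Each distinguisher below receives a string $b$, computes a quantity $W$ within error $\tau/2$, and accepts if the result has magnitude at least $3\tau/2$. It therefore accepts when $|W|\ge2\tau$ and rejects when $|W|<\tau$. Its random choices can be fixed by averaging, without reducing its advantage.

### A.2 Proof of Theorem 1

**Construction.** Let $d$ be large, and set
$$r=\lceil(12/\lambda)\log d\rceil,\qquad m=2^r,\qquad k=dr.$$
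Take $g:\{0,1\}^k\to\{0,1\}^{16k}$ with security exponent $\lambda$.

The part $s$ consists of $N=2dm^2$ independent bits, each equal to one with probability $p=m^{-2}$. We regard $s$ as a subset of $[N]$, of expected size $2d$. The part $t$ is an independent $16d\times m$ array of uniform bits. This defines $P$. The number of features is $n=N+16dm=d^{O(1)}$, so $d\ge n^\delta$ for a constant $\delta>0$.

Identify $\{0,1\}^{16k}$ with $[m]^{16d}$, and let
$$\chi_b(t)=(-1)^{\sum_j t_{j,b_j}}.$$
These functions are orthonormal for uniform $t$. If $s$ has elements $i_1<i_2<\cdots$, let
$$\mathrm{seed}(s)=(i_1,\ i_2-i_1,\ \dots,\ i_d-i_{d-1})\bmod m,$$
read as $k$ bits. Use the zero seed if $|s|<d$. Set $b(s)=g(\mathrm{seed}(s))$.

In an infinite Bernoulli sequence, the gaps are independent and geometric. Modulo $m$, each is within distance $mp=1/m$ of uniform. Also $P(|s|<d)=o(1)$. Hence $\mathrm{seed}(s)$ is within distance $o(1)$ of uniform.

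Suppose that $\mathrm{TV}(Q,P_F)\le1/5$, that $Q(x)\le2^dP(x)$ for all $x$, and that $Q$ has marginal complexity $\sigma\le2^d$. Let $G=G_Q$.

**The distinguisher.** Let $\rho=d^{-2}$ and $\tau=2^{-7k}$. Choose $B\subseteq[N]$ by including each element independently with probability $\rho$. Compute
$$W_b(B)=\sum_{s\subseteq B}v_b(s).$$
The event $s\subseteq B$ is a partial assignment, and $\chi_b$ depends on $16d$ bits. Thus $W_b(B)$ is a signed sum of $2^{16d+1}$ marginals. The total error is at most $2^{16d+1-n}\le\tau/2$. The circuit has size $2^{O(d)}(\sigma+\mathrm{poly}(n))$.

**Uniform inputs.** Fix $B$, and let $\phi(t)=2^{16dm}\sum_{s\subseteq B}G(s,t)$. Then $|\phi|\le2^d$ and $W_b(B)=\mathbb E_t[\phi(t)\chi_b(t)]$. Bessel's inequality gives $\sum_bW_b(B)^2\le4^d$. A uniform $b$ is therefore accepted with probability at most
$$4^d\,\tau^{-2}\,2^{-16k}\le2^{-k}.$$

**Good seeds.** Define
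$$\xi(s)=\sum_{s'\supsetneq s}Q(s')\rho^{|s'\setminus s|},\qquad\text{so that}\qquad\sum_s\xi(s)=\sum_{s'}Q(s')\big((1+\rho)^{|s'|}-1\big).$$
Sets with $|s'|\le10d$ contribute at most $e^{10/d}-1=o(1)$ to the last sum. The remaining sets contribute at most
$$2^d\,\mathbb E_P\big[2^{|s|}\mathbf 1_{|s|>10d}\big]\le2^{-9d}\,\mathbb E_P\big[4^{|s|}\big]=2^{-9d}(1+3p)^N\le(e^6/512)^d=o(1).$$

Call $s$ *good* if
$$|s|\le3d,\qquad v_{b(s)}(s)\ge P(s)/20,\qquad \xi(s)\le P(s)/80.$$
Under $P$, the first condition fails with probability $o(1)$. The third fails with probability at most $80\sum_s\xi(s)=o(1)$. By (2) and Lemma 1 with $\gamma=1/20$, the second holds with probability at least $1/10$. Since the seed is nearly uniform, at least $1/11$ of all seeds equal $\mathrm{seed}(s)$ for some good $s$.

**Pseudorandom inputs.** Fix a good $s$, and let $b=b(s)$ and $R=B\setminus s$. Inclusion-exclusion gives
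$$\sum_{u\subseteq s}(-1)^{|s\setminus u|}W_b(u\cup R)=v_b(s)+\sum_{s\subsetneq s'\subseteq s\cup R}v_b(s').\tag{3}$$
Because $|v_b(s')|\le Q(s')$, the last sum has expected magnitude at most $\xi(s)$. By Markov's inequality, the right side of (3) is at least $P(s)/40$ with probability at least $1/2$ over $R$.

We also have $P(s)\ge p^{3d}(1-p)^N\ge2^{-6k-4d}$. For each such $R$, some $u\subseteq s$ therefore satisfies
$$|W_b(u\cup R)|\ge2^{-6k-7d}/40\ge2\tau.$$
Given $R$, the event $B\cap s=u$ has probability at least $\rho^{3d}=d^{-6d}$.

The advantage is consequently at least
$$d^{-6d}/22-2^{-k}\ \ge\ 2^{-\lambda k/2}/22-2^{-k}\ >\ 2^{-\lambda k}.$$
The size is $2^{O(d)}\le2^{\lambda k}$. This contradicts the security of $g$. ∎

*Remark.* The same argument works with $r=d$. Then $n=2^{\Theta(\sqrt k)}$ and the advantage is $2^{-O(\sqrt k\log k)}$. Thus security $2^{k^\alpha}$, for any $\alpha>1/2$, already gives a superpolynomial bound for models with $\mathrm{TV}(Q,P_F)\le 1/5$ and $Q(x)\le n^{1/3}P(x)$.

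### A.3 Proof of Theorem 2

Let $K=\lceil10/\eta^2\rceil$, and take $g:\{0,1\}^k\to\{0,1\}^{Kk}$ with security exponent $\lambda$. Fix an integer $r\ge4(K+1)/\lambda$. Set $m=2^r$, $k=dr$ and $n=(K+1)d$. Then
$$n\le\lambda k/4,\qquad m^{-\eta n}\le2^{-10k/\eta}.\tag{4}$$

Each feature takes values in $\{0,1\}^r$. The first $d$ features form $s$, and the other $Kd$ form $t$. Let $\chi_b(t)=(-1)^{\langle b,t\rangle}$, $b(s)=g(s)$ and $\beta=2^{-n-k/\eta}$.

**Lemma 2.** *No real function $G$ has all three of the following properties.*

1. *$|v_{g(s)}(s)|\ge\beta$ for at least a $2^{-n}$ fraction of the seeds $s$.*
2. *$\sum_xG(x)^2\le2^nm^{-\eta n}$.*
3. *A circuit of size $2^{2n}$ computes the sum of $G$ over any box, within error $2^nm^{-\eta n}$.*

*Proof.* Let $\tau=\beta2^{-d-1}$. Given $b$, choose independent uniformly random subsets $V_1,\dots,V_d$ of $\{0,1\}^r$. Let $V=V_1\times\dots\times V_d$, and compute
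$$W=\sum_{s\in V}v_b(s).$$
The character $\chi_b$ is a product of $Kd$ factors, each a difference of two indicators of a single feature. So $W$ is a signed sum of $2^{Kd}$ box sums. By (4), the error is at most $2^{2n-10k/\eta}\le\tau/2$, and the circuit has size at most $2^{4n}\le2^{\lambda k}$.

For uniform $b$, Parseval's identity and Cauchy–Schwarz give
$$\mathbb E_b[W^2]=\sum_t\Big(\sum_{s\in V}G(s,t)\Big)^2\le2^{k+n-10k/\eta}.$$
Dividing by $\tau^2$ bounds the acceptance probability by $2^{5n+2-7k}\le2^{-3n}$.

Now let $b=g(s^*)$, where $|v_b(s^*)|\ge\beta$. Let $W_j$ be the sum of $v_b$ over
$$V_1\times\dots\times V_j\times\{s^*_{j+1}\}\times\dots\times\{s^*_d\}.$$
Thus $W_0=v_b(s^*)$ and $W_d=W$. Fix $V_1,\dots,V_{j-1}$ and $V_j\setminus\{s^*_j\}$. The two equally likely values of $W_j$ then differ by $W_{j-1}$, so one has magnitude at least $|W_{j-1}|/2$. It follows that $|W|\ge2^{-d}\beta=2\tau$ with probability at least $2^{-d}$.

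The advantage is at least $2^{-n-d}-2^{-3n}>2^{-4n}\ge2^{-\lambda k}$, a contradiction. ∎

Suppose $Q$ has marginal complexity at most $2^n$, and take $G=G_Q$. Property 3 holds by Definition 1. In both cases of the theorem $\max_xQ(x)\le m^{-\eta n}$, so (1) gives property 2.

In case (a), we have $f(x)G(x)\ge2^{1-n}Q(x)$ and $Q(s)\ge2^{-k/\eta}$. Summing over $t$ gives $v_{g(s)}(s)\ge\beta$ for every $s$. In case (b), property 1 follows from (2) and Lemma 1 with $\gamma=2^{-n}$. Both cases contradict Lemma 2. ∎

### A.4 Proof of Theorem 3

Let $A$ take the value $0$ or a pair $(i,v)$, where $v$ is a value of $X_i$. With $F$ from Theorem 2, define
$$F^+(0,x)=F(x)/2,\qquad F^+((i,v),x)=\tfrac58+\tfrac14\mathbf 1[x_i=v].$$
Then $F'$ lies in $(0,1/2)$ when $A=0$. When $A=(i,v)$, it lies in $(1/2,3/4)$ if $x_i\ne v$ and in $(3/4,1)$ if $x_i=v$.

Write $E(B)$ for the expected prediction on a box $B$. If $B$ is the disjoint union of nonempty boxes $B_0,B_1$ with $E(B_0)\ne E(B_1)$, then
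$$\frac{P(B_1)}{P(B)}=\frac{E(B)-E(B_0)}{E(B_1)-E(B_0)}.\tag{5}$$

Let $V$ be a nonempty box over $X$ that leaves $X_i$ unrestricted. Put $V'=V\cap\{X_i=v\}$ and $a=(i,v)$. Then
$$\frac{P(0,V')}{P(0,V)}=\frac{P(0,V')}{P(a,V')}\cdot\frac{P(a,V')}{P(a,V)}\cdot\frac{P(a,V)}{P(0,V)}.$$
The three factors follow from (5), applied to $\{0,a\}\times V'$, $\{a\}\times V$ and $\{0,a\}\times V$ respectively. The denominators in (5) are nonzero because the three ranges of $F'$ are disjoint.

Summing over $v$ and applying the chain rule, we obtain $P(V\mid A=0)$ for any box $V$ from $O(nm)$ expected predictions. Define
$$Q(x)=P(x\mid A=0),\qquad Q(c\mid x)=2F'(0,x).$$
One more expected prediction gives $Q(V,c)=2Q(V)E(\{0\}\times V)$.

Since $|Q(c\mid x)-F(x)|\le1/5$, this $Q$ agrees with $F$ at margin $1/20$ and falls under Theorem 2(a). A circuit of size $\sigma$ for expected predictions gives it marginal complexity $\mathrm{poly}(n,\sigma)$. Hence $\sigma\ge2^{\Omega(n)}$. ∎

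### A.5 Proof of Theorem 4

One-way functions secure against polynomial-size circuits yield generators of any polynomial stretch, against which such circuits have negligible advantage [Håstad et al., 1999]. Take one with seed length $k=\lfloor n^{\eta/2}\rfloor$ and output length $\ell=n-k$. Let $s$ be the first $k$ features, and set $\chi_b(t)=(-1)^{\langle b,t\rangle}$ and $b(s)=g(s)$.

Suppose $Q$ falls under (a) or (b) and has a polynomial-size circuit for virtual evidence. Let $G=G_Q$ and $\beta=\gamma n^{-k}$. In case (a), we have $Q(s)\ge n^{-k}$ and $Q(x)\le(1-n^{\eta-1})^n\le2^{-n^\eta}$. In case (b), Lemma 1 applies. Either way, $\sum_xG(x)^2\le2^{-n^\eta}$, and $v_{g(s)}(s)\ge\beta$ for at least a $2\gamma$ fraction of seeds.

**The distinguisher.** Let $\tau=\beta(5k)^{-k}/2=2^{-O(k\log n)}$. Choose $u_1,\dots,u_k$ independently and uniformly from $\{1,\dots,2k\}$, and write $u^s=\prod_iu_i^{s_i}$. Let $W=\sum_sv_b(s)u^s$. This is the value at $z=-1$ of
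$$\sum_{s,t}G(s,t)\,u^s\,z^{\sum_jb_jt_j},$$
a polynomial in $z$ of degree at most $\ell$.

Its values at $z=0,\dots,\ell$ are given by virtual evidence queries. Doubling all weights and dividing the answer by $2^n$ gives each value within error $2\cdot4^{-n}$. The interpolation coefficients for $z=-1$ are $(-1)^j\binom{\ell+1}{j+1}$. So a polynomial-size circuit computes $W$ within error $2^{2-n}\le\tau/2$.

**Uniform inputs.** Parseval's identity and Cauchy–Schwarz give
$$\mathbb E_b[W^2]\le2^k(2k)^{2k}2^{-n^\eta}.$$
The acceptance probability is at most $2^{O(k\log n)-n^\eta}$, which is negligible.

**Pseudorandom inputs.** Let $b=g(s^*)$ with $v_b(s^*)\ge\beta$, and define
$$W_j=\sum_{s_1,\dots,s_j}v_b(s_1,\dots,s_j,s^*_{j+1},\dots,s^*_k)\prod_{i\le j}u_i^{s_i}.$$
Given $u_1,\dots,u_{j-1}$, we have $W_j=a_0+a_1u_j$, where one of $a_0,a_1$ equals $W_{j-1}$. Put $\theta=|W_{j-1}|/(5k)$. If two values of $u_j$ gave $|W_j|<\theta$, then $|a_1|<2\theta$ and $|a_0|<(4k+1)\theta$. Both would be less than $|W_{j-1}|$, which is impossible.

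Thus each step loses more than a factor $5k$ with probability at most $1/(2k)$. With probability at least $1/2$, we get $|W|\ge\beta(5k)^{-k}=2\tau$. The advantage is at least $\gamma$ minus a negligible term, a contradiction. ∎

### A.6 Proof of Theorem 5

First consider one sensor with $q$ bits. Let $p_i=P(X_i=1)$, and draw $u$ from $P$. For $0\le j\le q$, define the linear operator
$$(T^u_j\phi)(x)=\phi(u)+\sum_{i\le j}(x_i-p_i)\big(\phi(x_{<i},1,u_{>i})-\phi(x_{<i},0,u_{>i})\big).$$
It uses at most $2q+1$ values of $\phi$, with coefficients in $[-1,1]$. It satisfies
$$\mathbb E_u[T^u_q\phi]=\phi,\qquad\mathbb E_x[T^u_q\phi\mid x_{\le j}]=T^u_j\phi\ \text{ for every }u.\tag{6}$$
For the first identity, the $i$-th summand averages over $u$ to $\mathbb E[\phi\mid x_{\le i}]-\mathbb E[\phi\mid x_{<i}]$, and the sum telescopes. For the second, each summand with $i>j$ has conditional mean zero.

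For $h$ sensors, let $T^u$ be the tensor product of their operators $T^u_{n_i}$. By independence, (6) holds sensor by sensor. Thus $\mathbb E_u[T^uF]=F$ and $|T^uF|\le L$. Moreover, the conditional expectation of $T^uF$ given one prefix per sensor is an explicit combination of at most $L$ values of $F$.

Let $\tilde F$ be the average of $T^uF$ over $O(L^2n/\varepsilon^2)$ independent samples $u$. By Hoeffding's inequality and a union bound over $x$, with high probability $|\tilde F-F|\le\varepsilon/2$ everywhere. Then
$$F'=(\tilde F+\varepsilon/2)/(1+\varepsilon)$$
takes values in $[0,1]$ and is within $\varepsilon$ of $F$. Its expected predictions follow by linearity. ∎

### A.7 Proof of Theorem 6

Let $\theta_j(x)=1$ if $Z(x)\ge j$, and $\theta_j(x)=-1$ otherwise. Since $D$ is odd,
$$f=(-1)^Z=\sum_{j=1}^D(-1)^j\theta_j.$$
Also $|2F_j-1-\theta_j|\le1/(4D)$.

Suppose every $j$ has a model $Q_j$ that meets the two conditions and has marginal complexity at most $2^n$. Then $\|G_{Q_j}-U\theta_j\|_1\le1/(2D)$. Hence $G=\frac12\sum_j(-1)^jG_{Q_j}$ satisfies $\|G-Uf/2\|_1\le1/4$.

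Lemma 1 with $\gamma=1/8$ gives property 1 of Lemma 2. By (1) and the triangle inequality, $\sum_xG(x)^2\le D^2m^{-\eta n}$, which gives property 2. Combining the $D$ circuits gives property 3. This contradicts Lemma 2. ∎

## References

- B. Applebaum. Exponentially-hard gap-CSP and local PRG via local hardcore functions. *FOCS*, 2017.
- O. Broadrick, S. Agarwal, G. Van den Broeck, M. Bläser. The limits of tractable marginalization. arXiv:2506.12020, 2025.
- P. Dagum, M. Luby. An optimal approximation algorithm for Bayesian inference. *Artificial Intelligence*, 1997.
- A. de Colnet, S. Mengel. Lower bounds for approximate knowledge compilation. *IJCAI*, 2020.
- J.-B. Fischer, J. Stern. An efficient pseudo-random generator provably as secure as syndrome decoding. *EUROCRYPT*, 1996.
- O. Goldreich. Candidate one-way functions based on expander graphs. *ECCC*, 2000.
- O. Goldreich, S. Goldwasser, A. Nussboim. On the implementation of huge random objects. *SIAM J. Comput.*, 2010.
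- O. Goldreich, L. Levin. A hard-core predicate for all one-way functions. *STOC*, 1989.
- J. Håstad, R. Impagliazzo, L. Levin, M. Luby. A pseudorandom generator from any one-way function. *SIAM J. Comput.*, 1999.
- P. Khosravi, Y. Liang, Y. Choi, G. Van den Broeck. What to expect of classifiers? Reasoning about logistic regression with missing features. *IJCAI*, 2019a.
- P. Khosravi, Y. Choi, Y. Liang, A. Vergari, G. Van den Broeck. On tractable computation of expected predictions. *NeurIPS*, 2019b.
- J. Leland, Y. Choi. On the hardness of approximating distributions with probabilistic circuits. arXiv:2506.01281, 2025.
- C. Li, Z. Tao, Y. Cong, J. Xu, Q. Zhao. On the approximation complexity of matrix product operator (MPO) Born machines. arXiv:2605.11471, 2026.
- S. Liu, P. Ramadge, R. Adams. Generative marginalization models. *ICML*, 2024.
- J. Martens, V. Medabalimi. On the expressive efficiency of sum product networks. arXiv:1411.7717, 2014.
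- S. Sana et al. Mixing times of Glauber dynamics on masked language models. arXiv:2605.16378, 2026.
- A. Sherstov. The pattern matrix method. *SIAM J. Comput.*, 2011.
- G. Van den Broeck, A. Lykov, M. Schleich, D. Suciu. On the tractability of SHAP explanations. *AAAI*, 2021.
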